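# Consensus with Randomly Limited Information: A Sharp Threshold in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Lin, Liu and Morse asked on which directed graphs a natural projection algorithm reaches a consensus when each agent sees only a fixed linear function of each neighbor's state. This paper treats the question for typical signals: every arc carries an independent, uniformly random subspace of prescribed relative dimension, the graph is fixed, and the state dimension tends to infinity. For every strongly connected graph, a test with one scalar unknown per arc decides between exponential consensus and exponential divergence, apart from a boundary case. For symmetric arc-transitive graphs with equal rates and gains, the threshold is found in closed form. The total amount of information which can be withheld, measured in full states, is $\beta^2/(\beta+2K-m+1)$, where $m$ is the number of agents, $\beta$ the number of ears, and $K$ Kemeny's constant. For local agreement to imply consensus, the corresponding threshold is $\beta$. Between the two thresholds the algorithm diverges, however small its stepsize. On large tori, the fraction of each state which can be withheld tends to zero in one and two dimensions, and to a positive limit in three or more.

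## I. Introduction

A consensus algorithm brings the states of a network of agents to a common value by means of exchanges between neighbors. When states are long vectors, it is desirable to transmit only a part of each. Zhu, Lin, Liu and Morse [1] formulated this problem as follows. There are $m>1$ agents, and agent $i$ has a state $x_i\in\mathbb R^n$ and a neighbor set $\mathcal N_i$. The neighbor graph $\mathbb N$ has an arc $(j,i)$ for each $j\in\mathcal N_i$, along which agent $i$ receives $C_{ji}x_j(t)$ for a fixed matrix $C_{ji}$. The system is *well-configured* if the equations $C_{ji}x_i=C_{ji}x_j$ force all states to be equal. Writing $P_{ji}$ for the orthogonal projection on the row space of $C_{ji}$, the natural update rule is

$$x_i(t+1)=x_i(t)-\sum_{j\in\mathcal N_i}\gamma_{ji}P_{ji}\big(x_i(t)-x_j(t)\big).\tag{1}$$

In [1], $\gamma_{ji}=1/(|\mathcal N_i|+1)$. We allow any fixed gains $\gamma_{ji}>0$ with $\sum_j\gamma_{ji}<1$. It is proved in [1] that (1) succeeds on every well-configured directed cycle, and shown that it fails for specially aligned matrices on a three-agent graph. The graphical conditions under which (1) succeeds were left open.

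Algorithm (1) is a matrix-weighted consensus process [2]. On directed graphs such processes can be unstable, as examples from bearing-based formation control show [3]. Recent sufficient conditions rest on dominance or balance relations among the weights [4]. Random projections have also been used with the directions redrawn over time [5], whereas here they never change.

This paper studies (1) when the $C_{ji}$ are drawn independently at random, which is the obvious way to choose them without coordination. Theorem 1 gives a test for all strongly connected graphs. Theorem 2 solves the test for symmetric arc-transitive graphs with equal rates and gains. It shows that the failure found in [1] is far from exceptional. On every strongly connected arc-transitive graph except the directed cycle, there is an interval of rates at which high-dimensional random systems are almost surely well-configured and yet diverge with high probability. To our knowledge, no such threshold was previously known beyond the directed cycle.

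Several ideas are borrowed from random matrix theory. The equations in our test are those of the coherent potential approximation, which is exact for free random variables [6]. Locating a free spectrum through a series of nonbacktracking words follows Lehner [7] and Bordenave and Collins [8]. Proving divergence takes more, because the eigenvalues of non-normal matrices need not approach the spectrum of their limit. That difficulty has recently been overcome for polynomials in Ginibre matrices [9] and in GUE matrices [10]. For the real projections with matrix coefficients which arise here, we give a direct argument requiring no least singular value estimate inside the limiting spectrum.

## II. Randomly Configured Systems

Throughout, $\mathbb N$ is strongly connected, with arc set $\mathcal E$ and $d=|\mathcal E|$. A prime denotes transposition, a star conjugate transposition, $\circ$ the entrywise product, and $\operatorname{spr}$ the spectral radius.

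Asking that (1) succeed for *all* well-configured weights leaves only directed cycles. In any other strongly connected graph, two arcs enter the same vertex. Extend them to a spanning tree, ignoring directions, and send the first coordinate only along its $m-1$ arcs and all other coordinates everywhere. The system is well-configured, but at least two agents never update their first coordinate.

We therefore turn to typical weights. Fix *rates* $\rho_e\in(0,1)$, $e\in\mathcal E$. Let the $C_e$ be independent matrices with $n_e=\lfloor\rho_en\rfloor$ rows and independent standard Gaussian entries. Equivalently, the $P_e$ are independent, uniformly distributed projections of rank $n_e$. Opposite arcs are also independent. "With high probability" means with probability tending to one as $n\to\infty$, with the graph, rates and gains fixed.

Let $Q$ be an $m\times(m-1)$ matrix whose columns are an orthonormal basis of $\mathbf 1^\perp$, and let $q_i$ be the $i$th column of $Q'$. For $e=(j,i)$ put $u_e=\gamma_eq_i$ and $v_e=q_i-q_j$, and let $U$ and $V$ have these vectors as columns. The disagreement $(Q'\otimes I)x(t)$ is multiplied at each step by

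$$M_n=I-\sum_{e}u_ev_e'\otimes P_e.\tag{2}$$

We call (1) *convergent* if there is $r<1$ such that $\operatorname{spr}M_n\le r$ with high probability. A consensus is then reached exponentially fast from all initial states. We call (1) *divergent* if $\operatorname{spr}M_n$ converges in probability to a number greater than one. The disagreement then grows exponentially from all initial states outside a proper subspace.

Let $p_e$, $e\in\mathcal E$, be freely independent projections with $\tau(p_e)=\rho_e$ in a $C^*$-algebra with a faithful trace $\tau$. Let $M$ be (2) with $p_e$ in place of $P_e$. We use the following known fact.

**Strong convergence.** *The norm and normalized trace of any fixed polynomial in the $P_e$, with matrix coefficients, converge in probability to those of the same polynomial in the $p_e$.*

Indeed, by [11, Section 4.2], a family of deterministic matrices which converges in this sense still does so after independent GOE matrices are adjoined. The $C_e$ are corners of GOE matrices of size $2n$, cut out by deterministic matrices. Since the nonzero eigenvalues of $C_e'C_e/n$ stay away from zero [12], $P_e$ is with high probability a fixed continuous function of $C_e'C_e/n$. The limits are free by orthogonal invariance [13].

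Applying strong convergence to a high power of $M$ gives the following consequence:

$$r>\operatorname{spr}M\ \Longrightarrow\ \operatorname{spr}M_n<r\ \text{ and }\ \sup_{|z|\ge r}\|(zI-M_n)^{-1}\|\le C_r\tag{3}$$

with high probability, for some constant $C_r$.

## III. Strongly Connected Graphs

For $z\in\mathbb C$ and $y\in\mathbb C^{\mathcal E}$, let $Y=\operatorname{diag}(y_e)$ and

$$\Omega(z,y)=\begin{bmatrix}(z-1)I_{m-1}&U\\-YV'&I_d+Y\end{bmatrix}.$$

When $\Omega$ is invertible, let $\Theta$ be the lower right $d\times d$ block of $\Omega^{-1}$. We say that $y$ *balances* $z$ if $\Omega$ is invertible and

$$\Theta_{ee}=1-\rho_e,\qquad e\in\mathcal E.\tag{4}$$

Then every $y_e\neq0$, since $y_e=0$ gives $\Theta_{ee}=1$. With $\sigma_e=\sqrt{\rho_e(1-\rho_e)}$, define

$$H_{ee}=0,\qquad H_{ef}=\Theta_{ef}/\sigma_e\quad(e\ne f),\qquad \kappa(z,y)=\operatorname{spr}\big[\,|H_{ef}|^2\,\big].$$

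Call $z$ *subcritical* if it is balanced by some $y$ with $\kappa(z,y)<1$. None of these definitions involves $n$.

**Theorem 1.** *Let $\mathbb N$ be strongly connected, with independent random projections as in Section II.*

*(a) If every $z$ with $|z|\ge1$ is subcritical, then algorithm (1) is convergent.*

*(b) If some $z$ with $|z|>1$ is not subcritical, then algorithm (1) is divergent, and $\operatorname{spr}M_n$ converges in probability to $\sup\{|z|:z\text{ is not subcritical}\}$.*

The theorem leaves undecided only the case in which subcriticality holds outside the unit circle and fails somewhere on it. Its proof occupies the next three subsections.

### A. Subcritical Points

Given projections $P_e$, put $\xi_e=(P_e-\rho_eI)/\sigma_e$ and $\Xi=\operatorname{blockdiag}\{\xi_e\}$. Scalar matrices are tensored with the identity where needed.

**Lemma 1.** *Suppose that $y$ balances $z$. For any $n\times n$ projections $P_e$, of any ranks $n_e$,*

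$$\det(zI-M_n)\prod_e\Big(\frac{y_e}{\rho_e}\Big)^{n_e}\Big(\frac1{1-\rho_e}\Big)^{n-n_e}=(\det\Omega)^n\det(I-\Xi H).\tag{5}$$

*For the free projections, $zI-M$ is invertible if and only if $I-\Xi H$ is.*

**Proof of Lemma 1:** Let $P=\operatorname{blockdiag}\{P_e\}$, and let $N$ be block diagonal with the invertible blocks $y_eP_e/\rho_e+(I-P_e)/(1-\rho_e)$. We claim that

$$\begin{bmatrix}I&0\\0&N\end{bmatrix}\begin{bmatrix}(z-1)I&U\\-PV'&I\end{bmatrix}\Omega^{-1}=\begin{bmatrix}I&0\\ *&I-\Xi H\end{bmatrix}.$$

The upper rows are clear. Row $e$ of the product of the first two factors is $P_e/\rho_e$ times row $e$ of $\Omega$, minus $\xi_e/\sigma_e$ times row $e$ of the identity. After multiplication by $\Omega^{-1}$, its entry $f\ne e$ is $-\xi_eH_{ef}$, and its entry $e$ is $P_e/\rho_e-(1-\rho_e)\xi_e/\sigma_e=I$. This proves the claim. The Schur complement of the lower right block in the middle factor is $zI-M_n$, or $zI-M$ in the free case. Both assertions follow. ∎

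A *word* is a sequence $\alpha=(e_1,\dots,e_k)$ of arcs in which consecutive entries differ. Write $\xi_\alpha=\xi_{e_1}\cdots\xi_{e_k}$. For the free projections, the $\xi_\alpha$, including the empty product, form an orthonormal basis of the space $L^2(\tau)$ which they generate.

**Lemma 2.** *If $y$ balances $z$ and $\kappa<1$, then for the free projections $\sum_k(\Xi H)^k$ converges in norm. Hence no subcritical point is in the spectrum of $M$.*

**Proof of Lemma 2:** We use Haagerup's argument [14]. Let $\ell_e$ be the operator on $L^2(\tau)$ which prefixes $e$ to a word not beginning with $e$ and annihilates all other words. Since $\xi_e^2=1+b_e\xi_e$ with $b_e=(1-2\rho_e)/\sigma_e$,

$$\xi_e=\ell_e+\ell_e^*+b_e\ell_e\ell_e^*,\qquad \ell_e^*\ell_f=0\quad(e\neq f).$$

Therefore $\sum_{|\alpha|=k}c_\alpha\xi_\alpha$ splits into $2k+1$ sums of the form $\sum\tilde c_{\mu\omega}\ell_\mu\ell_\omega^*$. In each, the lengths of $\mu$ and $\omega$ are fixed, and the coefficients are the $c_\alpha$, multiplied by at most one $b_e$. The $\ell_\mu$ of a fixed length are contractions with mutually orthogonal ranges, so each sum has norm at most $\|\tilde c\|_F$. Thus

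$$\Big\|\sum_{|\alpha|=k}c_\alpha\xi_\alpha\Big\|\le C(2k+1)\Big(\sum|c_\alpha|^2\Big)^{1/2}.$$

Because $H$ has zero diagonal, entry $(e,f)$ of $(\Xi H)^k$ is a sum of this kind, with $\sum|c_\alpha|^2=[(H\circ\bar H)^k]_{ef}$. This decays geometrically. The last assertion follows from Lemma 1. ∎

### B. The Critical Radius

We next show that, as $z$ moves in from infinity, subcriticality can be lost only through $\kappa$ reaching one.

For $S\subset\mathcal E$, let $f_z(S)=\det\big((z-1)I+\sum_{e\in S}u_ev_e'\big)$ and $y^S=\prod_{e\in S}y_e$. Expanding in the last $d$ rows of $\Omega$ gives

$$\det\Omega=\sum_Sf_z(S)y^S,\qquad \Theta_{ee}=\sum_{S\not\ni e}\mu(S),\qquad\text{where }\ \mu(S)=\frac{f_z(S)y^S}{\det\Omega}.\tag{6}$$

The zeros of $z\mapsto f_z(S)$ are eigenvalues of a stochastic matrix with positive diagonal. So none lies in $\mathcal D=\{z:|z|\ge1,\ z\ne1\}$.

**Lemma 3.** *Suppose that $z_k\to z\in\mathcal D$, and that $y^{(k)}$ balances $z_k$ with $\kappa\le1$. Then a subsequence of $y^{(k)}$ converges to a vector which balances $z$.*

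**Proof of Lemma 3:** Since $\kappa\le1$, the product of the $|H_{ef}|$ around any cycle of indices is at most one. So the principal minors of $H$ are bounded. Apply (5) with $n=1$, and with $P_e=1$ exactly for $e\in S$, to obtain

$$\mu(S)=\det(I-\Xi H)\prod_{e\in S}\rho_e\prod_{e\notin S}(1-\rho_e).$$

Thus all $\mu(S)$ are bounded along the sequence.

Fix $e$. By (4) and (6), some $S\ni e$ has $|\mu(S)|\ge2^{-d}\rho_e$, and some $S\not\ni e$ has $|\mu(S)|\ge2^{-d}(1-\rho_e)$. Adding $e$ to a set multiplies $\mu$ by $y_e$ times a ratio of two values of $f_{z_k}$, and this ratio is bounded away from zero and infinity. The same is therefore true of $y_e$. Finally, boundedness of $\mu(\emptyset)$ keeps $\det\Omega$ away from zero, so (4) passes to the limit. ∎

We will use the inequality

$$\operatorname{spr}(A\circ B)^2\le\operatorname{spr}(A\circ\bar A)\operatorname{spr}(B\circ\bar B),\tag{7}$$

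which follows by applying the Cauchy–Schwarz inequality to the entries of $(A\circ B)^k$.

**Lemma 4.** *There are $r_*\ge1$ and a function $y(z)$, analytic on $|z|>r_*$ including infinity, such that $y(z)$ balances $z$ with $\kappa<1$. Its components are algebraic functions, and are positive for real $z>r_*$. If $r_*>1$, there is an angle $\theta$ such that $\kappa\to1$ as $z=re^{\mathrm i\theta}$, $r\downarrow r_*$.*

**Proof of Lemma 4:** For $z\neq1$, $\Theta=(I+YT)^{-1}$ with $T=I+V'U/(z-1)$. At $z=\infty$, (4) is solved by $y_e=\rho_e/(1-\rho_e)$, with $H=0$. Differentiation gives

$$y_f\,\frac{\partial\Theta_{ee}}{\partial y_f}=-\Theta_{ef}(I-\Theta)_{fe}.$$

At a solution of (4), this matrix equals $-\Sigma(I-H\circ H')\Sigma$, where $\Sigma=\operatorname{diag}(\sigma_e)$. By (7) it is invertible whenever $\kappa<1$.

The implicit function theorem gives a locally unique analytic solution near infinity. It is algebraic, being a nonsingular solution of $d$ rational equations in $d$ unknowns. Let $r_*$ be the least $r\ge1$ such that it continues to $|z|>r$ as a balancing vector with $\kappa<1$. Its components are real on the real axis by uniqueness, never vanish, and are positive at infinity.

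Suppose that $r_*>1$ and that no angle $\theta$ has the stated property. Each $z_0$ with $|z_0|=r_*$ is then the limit of points $z_k$ at which $\kappa$ stays bounded away from one. By Lemma 3, we may assume that $y(z_k)$ converges to a vector balancing $z_0$ with $\kappa<1$. The local solution through this vector agrees with $y(\cdot)$ near $z_k$ for large $k$, and so continues it across $z_0$. Thus the power series of $y$ in $1/z$ has no singular point on $|z|=r_*$, and $\kappa<1$ on that circle. This contradicts the minimality of $r_*$. ∎

### C. Divergence

**Proposition 1.** *If $r_*>1$, then $\operatorname{spr}M_n\to r_*$ in probability.*

The idea is to study the sensitivity of $\log\det(zI-M_n)$ to rotations of the subspaces. Its limit blows up at radius $r_*$, and we show that this is impossible unless $M_n$ has eigenvalues near that radius.

Assume $r_*>1$. Writing $[\cdot,\cdot]$ for the commutator, define

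$$R_e(z)=(v_e'\otimes I)(zI-M_n)^{-1}(u_e\otimes I),\qquad F_e(z)=[P_e,\,R_e+R_e'].$$

If $Z$ is real and skew-symmetric, and $P_e$ is replaced by $\exp(tZ)P_e\exp(-tZ)$, then

$$\frac{d}{dt}\Big|_{t=0}\log\det(zI-M_n)=\operatorname{tr}\big(R_e[Z,P_e]\big)=\tfrac12\operatorname{tr}(ZF_e).\tag{8}$$

Since $F_e'=-F_e$, these derivatives determine $F_e$. With $\theta$ as in Lemma 4, let $z^\sharp=e^{2\mathrm i\theta}\bar z$ and

$$\psi_n(z)=\frac1n\sum_e\operatorname{tr}\big(F_e(z)F_e(z^\sharp)^*\big).$$

This function is analytic for $|z|>\operatorname{spr}M_n$, including infinity.

**Lemma 5.** *For $|z|>r_*$, $\psi_n(z)$ converges in probability to a value $\psi(z)$. The function $\psi$ is algebraic, analytic on $|z|>r_*$ including infinity, and unbounded there.*

**Proof of Lemma 5:** Let $A_e$ be block $(e,e)$ of $H(I-\Xi H)^{-1}$. Differentiating (5) and comparing with (8) gives $F_e=-[\xi_e,A_e+A_e']$. By Lemma 2 and strong convergence, $A_e$ is approximated in norm, with high probability, by truncations of

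$$\sum_\alpha h_e(\alpha)\xi_\alpha,\qquad h_e(f_1,\dots,f_k)=H_{ef_1}H_{f_1f_2}\cdots H_{f_ke}.$$

Only nonempty words which neither begin nor end with $e$ occur. For such words, all the elements $\xi_e\xi_\alpha$ and $\xi_\alpha\xi_e$ are orthonormal in the free limit. Transposition replaces $\alpha$ by its reversal $\alpha^{\rm r}$.

Let $\hat H(z)=\overline{H(z^\sharp)}$, with corresponding coefficients $\hat h_e$. The limit of $\psi_n$ is

$$\begin{aligned}\psi&=2\sum_{e,\alpha}\big(h_e(\alpha)+h_e(\alpha^{\rm r})\big)\big(\hat h_e(\alpha)+\hat h_e(\alpha^{\rm r})\big)\\&=4\sum_{k\ge1}\operatorname{tr}\big[(H\circ\hat H)^k+(H\circ\hat H')^k\big].\end{aligned}$$

By (7) the series converges. Its sum is rational in $H$ and $\hat H$, so $\psi$ is analytic and algebraic.

Moreover, $\psi=4\sum\lambda/(1-\lambda)$, summed over the $2d$ eigenvalues of the two matrices. Each $\lambda/(1-\lambda)$ has real part at least $-1/2$. On the ray of angle $\theta$ we have $\hat H=\bar H$, so one eigenvalue is the Perron root $\kappa$. On this ray, $\operatorname{Re}\psi\ge4\kappa/(1-\kappa)-4d\to\infty$. ∎

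**Lemma 6.** *There is $c>0$ such that, for every $r>r_*$, $\max_{|z|=r}|\psi_n-\psi|\le n^{-c}$ with high probability.*

The point is that $c$ does not depend on $r$. The proof compares dimensions $n$ and $2n$ by interpolation, in the spirit of [15], [16].

**Proof of Lemma 6:** Below, constants $C$ may depend on $r$, while the exponent $a$, which may be enlarged finitely many times, does not. All estimates are uniform on $|z|=r$.

Let the $G_e$ be independent $n\times n$ Gaussian matrices with entries of variance $1/n$, and let $D_e$ be a diagonal projection of rank $n_e$. We may take

$$P_e=G_e'D_e\,(D_eG_eG_e'D_e+I-D_e)^{-1}D_eG_e.$$

So $\psi_n(z)$ is the normalized trace of a fixed expression in $G_e,G_e',D_e$, formed by sums, products and inverses of block matrices. Replace each inverse $X^{-1}$ by $X^*(XX^*+\eta I)^{-1}$, and call the result $\psi_n^\eta$. By (3) and [12], all the original matrices and inverses are bounded by a constant with high probability. On that event,

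$$|\psi_n^\eta-\psi_n|\le C\eta\qquad\text{for all sufficiently small }\eta.\tag{9}$$

For arbitrary $G_e$, each regularized subexpression, and each of its first three derivatives in directions of operator norm one, has norm at most $C\eta^{-a}(1+\max_e\|G_e\|)^a$. The moments of $\|G_e\|$ are bounded in $n$. The Gaussian Poincaré inequality therefore bounds by $C\eta^{-a}/n$ the variance of $\psi_n^\eta$ and of each normalized trace used below.

In dimension $2n$, use the projections $D_e\oplus D_e$ and the matrices

$$\sqrt{1-t}\,(G_e\oplus\tilde G_e)+\sqrt t\,\hat G_e,\qquad 0\le t\le1.$$

Here $\tilde G_e$ is an independent copy of $G_e$, and $\hat G_e$ is independent with entries of variance $1/(2n)$. The preceding bounds hold for these matrices too. Let $\psi^{\eta,t}$ be the resulting normalized trace, and let $\epsilon_k=\pm1$ indicate the half containing index $k$. Gaussian integration by parts gives

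$$\frac d{dt}\mathbb E\psi^{\eta,t}=-\frac1{4n}\sum_e\sum_{k,l}\epsilon_k\epsilon_l\,\mathbb E\,\partial^2_{e,kl}\psi^{\eta,t},$$

where $\partial_{e,kl}$ differentiates in entry $(k,l)$ of the matrix of arc $e$. The second derivative is a sum of boundedly many terms of the forms $(2n)^{-1}X_{kl}\tilde X_{kl}$ and $(2n)^{-1}X_{kk}\tilde X_{ll}$, where $X,\tilde X$ are regularized expressions not depending on $k,l$.

A term of the first form contributes at most $C\eta^{-a}/n$, because $\sum_{k,l}|X_{kl}\tilde X_{kl}|\le2n\|X\|\|\tilde X\|$. A term of the second form contributes a constant times

$$\mathbb E\Big[\Big(\frac1n\sum_k\epsilon_kX_{kk}\Big)\Big(\frac1n\sum_l\epsilon_l\tilde X_{ll}\Big)\Big].$$

Both factors have mean zero, by symmetry between the halves. So this too is at most $C\eta^{-a}/n$ in modulus.

Correcting the rank $2n_e$ to $\lfloor2\rho_en\rfloor$ changes each expression by a matrix of bounded rank, and hence causes an error of the same order. Thus $|\mathbb E\psi^\eta_{2n}-\mathbb E\psi^\eta_n|\le C\eta^{-a}/n$.

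Sum this estimate over $n,2n,4n,\dots$. For fixed $\eta$, the limit of the means is within $C\eta$ of $\psi$, by (9), Lemma 5 and the variance bound. Therefore

$$\mathbb E|\psi_n^\eta-\psi|\le C\big(\eta+\eta^{-a}n^{-1/2}\big).$$

Take $\eta=n^{-1/(2a+2)}$. By (9) and Markov's inequality, the mean of $|\psi_n-\psi|$ over $|z|=r$ is at most $\eta^{1/2}$ with high probability. Apply this on a slightly smaller circle and use Cauchy's formula to obtain the lemma with $c=1/(5a+5)$. ∎

**Lemma 7.** *Let $0<r_0<r_1$. The probability that both $\operatorname{spr}M_n\le r_0$ and $\max_{|z|=r_1}|\psi_n|>n^{14}$ tends to zero.*

**Proof of Lemma 7:** Set $F_e(z)=0$ when $zI-M_n$ is singular. Fix $z$, $e$ and $k\ne l$, and rotate $P_e$ through an angle $t$ in the plane of coordinates $k,l$. The change in $P_e$ is supported on a fixed space of dimension at most four, and its entries are trigonometric polynomials of degree at most two. So $\phi(t)=\det(zI-M_n(t))$ is a trigonometric polynomial of degree at most eight. Unless $\phi\equiv0$, factoring it gives

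$$\Big|\frac{\dot\phi(t)}{\phi(t)}\Big|\le8+\sum_j\frac1{|e^{\mathrm it}-a_j|}$$

with at most sixteen roots $a_j$. The integral of $|\dot\phi/\phi|^{1/2}$ over a period is thus bounded by an absolute constant. By (8) and rotation invariance, $\mathbb E|F_e(z)_{kl}|^{1/2}\le C$.

If $\operatorname{spr}M_n\le r_0$, then $|F_e(z)_{kl}|^{1/2}$ is subharmonic on $|z|>r_0$, including infinity. Its maximum on $|z|=r_1$ is at most a constant times its mean on $|z|=(r_0+r_1)/2$. The sum of these means over $e,k,l$ has expectation $O(n^2)$. Outside an event of probability $O(1/n)$, all entries of all $F_e$ are therefore at most $n^6$ on $|z|=r_1$, and then $|\psi_n|\le dn^{13}$. ∎

**Proof of Proposition 1:** By Lemmas 2 and 4, $\operatorname{spr}M\le r_*$, so (3) gives the upper bound.

Suppose that for some $r_0\in(1,r_*)$ the probability of $\operatorname{spr}M_n\le r_0$ does not tend to zero. By Lemma 5, $\Pi(z,\psi(z))=0$ for a polynomial $\Pi$ of some degree $q\ge1$ in its second variable. Fix $r_1\in(r_0,r_*)$, and choose $r_2\in(r_1,r_*)$ and $r>r_*$ so close to $r_*$ that

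$$14q\log(r/r_2)<c\log(r_2/r_1).\tag{10}$$

We may also require that the leading coefficient of $\Pi$ have no zero on $|z|=r_2$.

By Lemmas 6 and 7, for infinitely many $n$ there is a realization in which $\psi_n$ is analytic on $|z|>r_0$, is at most $n^{14}$ on $|z|=r_1$, and is within $n^{-c}$ of $\psi$ on $|z|=r$. The analytic function $\Pi(z,\psi_n(z))$ is then $O(n^{14q})$ on $|z|=r_1$ and $O(n^{-c})$ on $|z|=r$. By Hadamard's three circles theorem and (10), it tends to zero uniformly on $|z|=r_2$.

It follows that these $\psi_n$ are uniformly bounded on $|z|=r_2$, and hence on $|z|\ge r_2$. By Montel's theorem, a subsequence converges to a bounded analytic function on $|z|>r_2$. This function equals $\psi$ on $|z|=r$, and so on all of $|z|>r_*$. But $\psi$ is unbounded there, a contradiction. ∎

**Proof of Theorem 1:** Under the hypothesis of (a), Lemma 2 places the compact spectrum of $M$ in the open unit disk, and (3) applies.

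For (b), let $r_c>1$ be the stated supremum. Lemma 4 gives $r_*\ge r_c$, so $\operatorname{spr}M_n\to r_*$ by Proposition 1. Lemma 2 gives $\operatorname{spr}M\le r_c$, so (3) forces $r_*=r_c$. ∎

### D. Hitting Times

At $z=1$ the test can be read off a random walk. Let $y$ be positive and $w_e=y_e/(1+y_e)$. Consider the continuous-time walk which jumps from $i$ to $j\in\mathcal N_i$ at rate $\gamma_{ji}w_{ji}$. Let $\pi$ be its stationary distribution and $h_{ik}$ its mean hitting time from $i$ to $k$. Its Laplacian maps the vector $-\pi_kh_{\cdot k}$ to the $k$th unit vector minus $\pi_k\mathbf 1$. Block inversion of $\Omega(1,y)$ therefore gives, for $e=(j,i)$ and any arc $f$ entering $k$,

$$\Theta_{ef}=(1-w_f)\Big(\mathbf 1_{\{e=f\}}-w_e\gamma_f\pi_k(h_{jk}-h_{ik})\Big).$$

The next result says that, on any strongly connected graph, sufficiently large differences of hitting times between neighbors cause divergence.

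**Corollary 1.** *If a positive vector $y$ balances $z=1$ with $\kappa(1,y)>1$, then algorithm (1) is divergent.*

**Proof of Corollary 1:** For real $z\ge1$, all $f_z(S)\ge0$. The inequality is strict when $S$ contains a directed spanning tree, in particular when $S$ omits at most one arc. Hence

$$t\mapsto\log\sum_Sf_z(S)\exp\Big(\sum_{e\in S}t_e\Big)-\sum_e\rho_et_e$$

is strictly convex on $\mathbb R^{\mathcal E}$. By (6), the logarithm of any positive balancing vector is its unique minimizer. If $r_*=1$, continuity of this minimizer gives $y(z)\to y$ as $z\downarrow1$, and so $\kappa(1,y)\le1$. Thus $r_*>1$, and Proposition 1 applies. ∎

## IV. Arc-Transitive Graphs

A graph is *arc-transitive* if its automorphisms act transitively on its arcs, and *symmetric* if the reverse of each arc is an arc. Rings, tori with equal sides, hypercubes and complete graphs have both properties. In this section $\mathbb N$ is arc-transitive, so every in-degree and out-degree equals $\Delta=d/m$. We take $\rho_e=\rho$ and $\gamma_e=\gamma\in(0,1/\Delta)$ for all $e$.

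### A. The Threshold

Let $W$ be the transition matrix of the walk which moves from $i$ to a uniformly chosen $j\in\mathcal N_i$. Let $\nu_1,\dots,\nu_{m-1}$ be the eigenvalues of $L=Q'(I-W)Q$. *Kemeny's constant* $K=\sum_k1/\nu_k$ is the mean time this walk takes to reach a uniformly chosen vertex [17]. Put

$$\delta=d(1-\rho),\qquad\beta=d-m+1,\qquad\delta_c=\frac{\beta^2}{\beta+2K-m+1}.$$

Here $\delta$ is the total amount of information withheld per step, measured in full states. The number $\beta$ counts the ears in any ear decomposition of $\mathbb N$, the design tool of [1].

**Theorem 2.** *Let $\mathbb N$ be strongly connected and arc-transitive, with independent random projections, equal rates and equal gains.*

*(a) If $\mathbb N$ is symmetric and $\delta<\delta_c$, then algorithm (1) is convergent.*

*(b) If $\delta_c<\delta\le\beta$, then algorithm (1) is divergent.*

*(c) If $\delta<\beta$, then for all large $n$ the system is almost surely well-configured, and there are coordinate projections of the same ranks with which (1) reaches a consensus. If $\delta>\beta$, no system with these ranks is well-configured.*

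*(d) $\delta_c\le\beta$, with equality if and only if $\mathbb N$ is a directed cycle.*

A system which is not well-configured has non-consensus fixed points, so for symmetric graphs $\delta_c$ is the exact threshold for consensus. It does not depend on $\gamma$. Part (d) explains why the positive result of [1] was found on directed cycles.

The proof rests on two lemmas. The first evaluates the test when all $y_e$ are equal. Define

$$X(s)=I_d-\frac1{\gamma\Delta}V'(sI+L)^{-1}U,\qquad b(s)=\operatorname{tr}X(s),\qquad g(s)=\|X(s)\|_F^2.$$

We have $UV'=\gamma\Delta L$, $UU'=\gamma^2\Delta I$ and $VV'=\Delta(L+L')$. So, with $R=(sI+L)^{-1}$,

$$b(s)=\beta+\sum_k\frac s{s+\nu_k},\qquad g(s)=d-2\operatorname{Re}\operatorname{tr}(LR)+\operatorname{tr}\big(R^*(L+L')R\big).\tag{11}$$

In particular, $b(0)=\beta$ and $g(0)=\beta+2K-m+1$, so that $\delta_c=b(0)^2/g(0)$. Since $|1-\nu_k|\le1$, we have $\operatorname{Re}(1/\nu_k)\ge1/2$, and so $g(0)\ge\beta$.

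**Lemma 8.** *Suppose all $y_e$ equal $y$. If $y\in\{0,-1\}$, then $y$ balances no point. Otherwise put*

$$w=\frac y{1+y},\qquad\zeta=\frac{z-1}{\gamma\Delta},\qquad s=\frac\zeta w.$$

*Then $y$ balances $z$ if and only if $sI+L$ is invertible and $(1-w)b(s)=\delta$. In that case $\kappa-1$ has the sign of $\delta g(s)-|b(s)|^2$.*

**Proof of Lemma 8:** The value $0$ was excluded earlier. For $y=-1$, the last $d$ rows of $\Omega$ have rank at most $m-1<d$.

Otherwise the Schur complement of the lower right block of $\Omega$ is $w\gamma\Delta(sI+L)$, and $\Theta=(1-w)X(s)$. This matrix commutes with the permutations of arcs induced by automorphisms. So its diagonal entries are equal, and its rows have equal norms. The first fact reduces (4) to $(1-w)b=\delta$. The second gives

$$\kappa=\frac{|1-w|^2g/d-(1-\rho)^2}{\rho(1-\rho)}.$$

Thus $\kappa-1$ has the sign of $|1-w|^2g-\delta=\delta^2g/|b|^2-\delta$. ∎

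The second lemma shows that, on a symmetric graph, no point with $|z|\ge1$ becomes critical before $z=1$ does.

**Lemma 9.** *Let $\mathbb N$ be symmetric. If a constant vector $y$ balances some $z$ with $|z|\ge1$ and $\kappa=1$, then $\delta\ge\delta_c$.*

**Proof of Lemma 9:** By Lemma 8, $\delta=|b(s)|^2/g(s)$. The case $s=0$ is immediate, so let $t=|s|^2>0$ and $x=\operatorname{Re}s$. The matrix $L$ is symmetric, with $\nu_k\in(0,2]$. Put

$$\omega_k=|s+\nu_k|^{-2},\qquad \omega=\sum\omega_k,\qquad c=\sum\omega_k\nu_k,\qquad a=\sum\omega_k\nu_k(2-\nu_k),\qquad h=\beta+t\omega.$$

Then (11) reads $b=h+cs$ and $g=h+a$. Since $1-w=\delta/b=\bar b/g$, we get $\zeta g=swg=as-ct$. The point $z$ is a proper convex combination of $1$ and $1+\zeta$, so $|1+\zeta|\ge1$. That is,

$$|g-ct+as|\ge g.\tag{12}$$

Now $0<ct<2h$, so $|h-ct|<h$. Writing $g-ct+as=(h-ct)+a(1+s)$, we see that (12) forces $|1+s|>1$, or $t+2x>0$. Consequently,

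$$p:=\operatorname{Re}b-\beta=\sum\omega_k(t+x\nu_k)\ge0.$$

We claim that also

$$J:=\sum\omega_k\Big(\frac t{\nu_k}+2x\Big)\ge0.$$

If $c\le\omega$, then $1/\nu\ge2-\nu$ gives $\sum\omega_k/\nu_k\ge\omega$, and $J\ge\omega(t+2x)>0$.

If $c>\omega$, it suffices to show that $x\ge0$. Suppose $x<0$, and note that $a\le\omega<c$ and $a<g$. When $ct\le g$,

$$|g-ct+as|^2\le(g-ct)^2+a^2t\le g^2-t(gc-a^2)<g^2.$$

When $ct>g$, we have $|g-ct+as|\le ct-g+a|s|<g$, because

$$2g-ct-a|s|=2\beta+\sum\omega_k(2-\nu_k)\big(|s|^2-\nu_k|s|+2\nu_k\big)>0.$$

Both cases contradict (12), which proves the claim.

Finally, substitute $1=\omega_k(t+2x\nu_k+\nu_k^2)$ in each term of $g(0)=\beta+\sum(2-\nu_k)/\nu_k$. This gives the identity $g(s)=g(0)+2p-2J$. Hence

$$\delta=\frac{|b|^2}{g}\ge\frac{(\beta+p)^2}{g(0)+2p}\ge\frac{\beta^2}{g(0)}=\delta_c,$$

where the last inequality uses $g(0)\ge\beta$. ∎

**Proof of Theorem 2:** By uniqueness near infinity, the function $y(z)$ of Lemma 4 is invariant under automorphisms. So its components are equal.

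(a) If $r_*>1$, Lemmas 3 and 4 give a constant vector which balances a point of modulus $r_*$ with $\kappa=1$, contrary to Lemma 9. So $r_*=1$. By Lemma 3, each $z\ne1$ on the unit circle is balanced by a constant vector with $\kappa\le1$, and Lemma 9 excludes equality. At $z=1$ take $w=1-\delta/\beta\in(0,1)$, so that $s=0$. By Lemma 8, this balances $1$ with $\kappa<1$. Theorem 1(a) now applies.

(b) Suppose $r_*=1$. For real $z>1$ we have $y(z)>0$, so $w\in(0,1)$ and $s>0$. We claim that $s\to0$ as $z\downarrow1$. Otherwise $s\ge\varepsilon>0$ along a sequence, so $w=\zeta/s\to0$ and $b(s)\to\delta\le\beta$. But (11) gives $b(s)\ge\beta+\varepsilon^2/(\varepsilon+2)^2$, which proves the claim. Passing to the limit in $\delta g(s)<b(s)^2$ yields $\delta\le\delta_c$, a contradiction. So $r_*>1$, and Proposition 1 applies.

(c) The condition $\delta<\beta$ means $\rho>(m-1)/d$. Take a directed spanning tree, and distribute the $n$ coordinates as evenly as possible among its images under all automorphisms. Sending each coordinate along its tree loads each arc with $(m-1)n/d+O(1)\le\lfloor\rho n\rfloor$ coordinates. Add arbitrary further coordinates to reach this rank. Each coordinate then follows an ordinary consensus iteration on a rooted graph, so (1) reaches a consensus and the system is well-configured.

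Well-configuration is the nonvanishing of some minor of order $(m-1)n$ in the matrix of the equations $C_{ji}(x_i-x_j)=0$. Since it holds for one choice of the $C_e$, it holds almost surely. If $\delta>\beta$, that matrix has fewer than $(m-1)n$ rows.

(d) We have seen that $g(0)\ge\beta$. Equality holds exactly when all $|1-\nu_k|=1$, that is, when $|\det W|=1$. The rows of $W$ have norm $\Delta^{-1/2}$, so Hadamard's determinant inequality then forces $\Delta=1$, and $\mathbb N$ is a directed cycle. Conversely, for a directed cycle $W$ is a permutation matrix. ∎

### B. Examples

For the ring, $K=(m^2-1)/6$, and for the complete graph, $K=(m-1)^2/m$. For the $D$-dimensional torus with equal sides, $K\sim\pi^{-1}m\log m$ if $D=2$, and $K\sim G_Dm$ if $D\ge3$. Here $G_D$ is the expected number of visits of simple random walk on $\mathbb Z^D$ to its starting point [17]. Substitution gives the following result.

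**Corollary 2.** *In the setting of Theorem 2, the critical values of the withheld fraction $1-\rho$ are as follows. Limits are taken as $m\to\infty$, after $n\to\infty$.*

| Graph | Threshold for consensus, $\delta_c/d$ | Threshold for well-configuration, $\beta/d$ |
|---|---|---|
| Symmetric ring, $m\ge3$ | $\dfrac{3(m+1)^2}{2m(m^2+5)}$ | $\to\dfrac12$ |
| Torus, $D=2$ | $\sim\dfrac{9\pi}{8\log m}$ | $\to\dfrac34$ |
| Torus, $D\ge3$ | $\to\dfrac{(2D-1)^2}{4D(D-1+G_D)}$ | $\to1-\dfrac1{2D}$ |
| Complete graph | $\dfrac{(m-1)^2}{m^2-2}$ | $1-\dfrac1m$ |

Thus arbitrarily large tori tolerate a fixed amount of random compression exactly when the random walk on the corresponding lattice is transient. In three dimensions, where $G_3\approx1.516$, about 59% of each state can be withheld. On a ring of 200 agents, withholding 1% already causes divergence for large $n$. On a large complete graph, each agent must receive about $2n$ random linear measurements per step, whereas about $n$ designed ones suffice.

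## V. Conclusion

For independent random signals in high dimension, we have reduced the convergence question of [1] to a finite test on the neighbor graph, apart from a boundary case. We have solved that test for symmetric arc-transitive graphs with equal rates and gains. On these graphs the number of ears governs whether local agreement implies consensus, while Kemeny's constant governs how much of that allowance the algorithm can use.

Independence of opposite arcs matters. If $P_{ij}=P_{ji}$ and the gains are equal, the update matrix is symmetric and divergence cannot occur. The restriction $C_{ij}=C_{ji}$ adopted for symmetric graphs in [1] thus removes an instability which is otherwise typical over a whole range of rates.

We have not treated the critical case, given explicit bounds on how large $n$ must be, or obtained a closed form for general graphs. The other question posed in [1], which asks for a different algorithm that succeeds on all strongly connected graphs, is not addressed here.

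## References

[1] J. Zhu, Y. Lin, J. Liu, and A. S. Morse. Reaching a consensus with limited information. In *Proc. IEEE Conference on Decision and Control*, pages 4579–4584, 2022. arXiv:2204.00199.

[2] M. H. Trinh, C. V. Nguyen, Y.-H. Lim, and H.-S. Ahn. Matrix-weighted consensus and its applications. *Automatica*, 89, 2018.

[3] Z. Sun, S. Zhao, and D. Zelazo. Characterizing bearing equivalence in directed graphs. arXiv:2303.05576, 2023.

[4] T. Niu, B. Mao, H. Liao, X. Wu, and T. Huang. Grounded Laplacians of directed signed matrix-weighted networks: spectral properties and applications to non-trivial consensus. arXiv:2602.11822, 2026.

[5] M. Rostami and S. S. Kia. Scalar communication via random direction refreshing for distributed optimization. arXiv:2610.05666, 2026.

[6] P. Neu and R. Speicher. Rigorous mean-field model for coherent-potential approximation: Anderson model with free random variables. *Journal of Statistical Physics*, 80, 1995.

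[7] F. Lehner. On the computation of spectra in free probability. *Journal of Functional Analysis*, 183, 2001.

[8] C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. *Annals of Mathematics*, 190, 2019.

[9] Y. Han. Brown measure convergence for the spectrum of polynomials in Ginibre matrices. arXiv:2606.01664, 2026.

[10] B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan, and P. Zhong. Brown measures and spectral convergence for arbitrary GUE polynomials. arXiv:2611.12785, 2026.

[11] Z. Fan, Y. Sun, and Z. Wang. Principal components in linear mixed models with general bulk. *Annals of Statistics*, 49, 2021. Section numbering as in arXiv:1903.09592.

[12] J. W. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. *Annals of Probability*, 13, 1985.

[13] B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Communications in Mathematical Physics*, 264, 2006.

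[14] U. Haagerup. An example of a non nuclear $C^*$-algebra, which has the metric approximation property. *Inventiones Mathematicae*, 50, 1979.

[15] F. Guerra and F. L. Toninelli. The thermodynamic limit in mean field spin glass models. *Communications in Mathematical Physics*, 230, 2002.

[16] B. Collins, A. Guionnet, and F. Parraud. On the operator norm of non-commutative polynomials in deterministic matrices and iid GUE matrices. *Cambridge Journal of Mathematics*, 10, 2022.

[17] D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph, 2002.
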